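# Near Equilibrium at Every Horizon for Equipment Replacement by Competing Firms that Move in Turn

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ firms that replace equipment over an infinite horizon. Each operates one machine whose physical life is at most $L$ periods. Its costs depend on the machines of all firms and may change arbitrarily over time, so total costs may diverge. The firms decide in turn and observe one another. When per-period costs are bounded by 1, we construct a single pure strategy profile under which no firm can save more than $320nL$ by deviating, after any history and at any horizon. A version for variable cost bounds gives a subgame perfect average-cost equilibrium when period $j$ costs are $o(j)$, and a subgame perfect overtaking $\epsilon$-equilibrium, for every $\epsilon>0$, when they tend to zero. No non-summable bound on costs allows $\epsilon=0$ in general. When the number of states is bounded, the existence results extend to random technological change and to simultaneous decisions whose randomization can be audited. Without auditing, the bound that is uniform in the horizon fails for three firms deciding simultaneously.

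**Key Words:** dynamic game, overtaking equilibrium, subgame perfection, reachability, technological change

**AMS Classifications (2020):** Primary 91A25, Secondary 90B25, 90C39

## 1 Introduction and Background

We study several firms that buy and retire equipment over an infinite horizon while technology changes in an arbitrary way. The prices a firm pays, the salvage it receives and its net operating costs may all depend on the equipment of its rivals.

For a single firm, Schochetman and Smith [11] sought a schedule that performs well in both the short run and the long run when total costs diverge. They derived bounded time reachability from bounded physical lives. Assuming a finite optimal average cost, they concluded that efficient schedules are average optimal if discounted period $j$ costs are $o(j)$, and overtaking optimal if those costs tend to zero. One fact underlies both conclusions: at no horizon can an efficient schedule be beaten by more than the cost of a few periods.

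In this paper we prove the corresponding fact for any number of firms that decide in turn, and we prove it in every subgame. The single-firm argument splices a competing schedule onto the efficient one. That argument fails when rivals react, because one firm cannot return play to its original path. The rivals can help to return it, but this is costly to them and may reward the deviating firm, which can then deviate again. Nor does it suffice to take limits of finite horizon equilibria. An example in section 5 shows that every such limit can leave a firm an unbounded gain.

Limits of finite horizon equilibria do suffice when costs are summable [6]. For divergent costs, the closest work is that of Garcia and Smith [7], who use bounded reachability to obtain Markov perfect equilibria of undiscounted games and apply the result to an asynchronous duopoly. Flesch, Schoenmakers and Vrieze [5] treat stationary games in which each player controls a separate state. Both papers use the average criterion, which ignores gains of size $o(N)$ over $N$ periods. Overtaking equilibria are known for repeated games [10], for open-loop games under convexity assumptions [3], and for a stationary game of capital accumulation [9]. Equilibria that serve for all large discount factors are studied for repeated games in [4]. Without reachability, pure subgame perfect equilibria can fail to exist even for stationary average costs [2, 14]. In the present model, restarting finite horizon equilibria at the dates $1,4,9,\ldots$ limits the gain from deviating only to order $\sqrt N$. We know of no earlier bound for arbitrary time-varying costs that is independent of $N$ and holds in every subgame.

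If threats need not be credible, the usual minmax threats [15] can be used, so the difficulty lies in subgame perfection. Our construction borrows several ideas. Truncating payoffs by reference to a minmax level appears, in another form, in [12]. Punishment paths attached to individual players come from [1], and ordering the players by their latest deviation recalls the latest appearance record of [8]. The auditing device of section 5 is that of [13]. The main new step is a punishment that takes only boundedly many costly actions, however long it lasts, and that further deviations cannot shorten.

Section 2 gives the model. Section 3 defines the equilibrium criteria and establishes two reachability conditions. Section 4 proves the main inequality and derives the existence theorems. Section 5 treats randomness and simultaneous decisions, and shows where the results stop.

## 2 The Mathematical Model

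Each firm $i=1,\ldots,n$ faces the decisions of [11]. At the start of period $j$ it chooses $y^i_j\in\{0,1,\ldots,m^i_j\}$, where $1\le m^i_j<\infty$. Decision $0$ keeps the current machine, and decision $k\ge1$ buys one of type $k$. That machine may be used in periods $j,\ldots,j+l^i_j(k)-1$. Buying is always feasible, and keeping is feasible while the machine may still be used. We assume that

$$1\le l^i_j(k)\le L,\qquad \forall i,j,k,$$

and that no initial machine may be used beyond period $L-1$.

The state $s_j$ lists the type and purchase date of each machine in use in period $j$. With $y_j=(y^1_j,\ldots,y^n_j)$, firm $i$ pays

$$c^i_j(s_{j-1},y_j)\in\mathbb R$$

in period $j$. This amount includes purchase price, operating cost, salvage, revenue and any discounting. The functions $c^i_j$ are arbitrary and are known to all firms. Let $\|c_j\|$ be the maximum of $|c^i_j|$ over all firms and arguments.

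Until section 5, the firms decide in the order $1,\ldots,n$ within each period, and each sees all earlier decisions. A *history* is a finite feasible sequence of decisions, which may stop within a period. A pure *strategy* of a firm assigns a feasible decision to each history at which that firm is to move. A *profile* consists of one strategy per firm.

We group the periods into *rounds*. Round $t$ consists of periods $(t-1)L+1,\ldots,tL$. Thus every firm buys at least once in every round. Let $S_t$ be the finite set of states in which round $t$ can begin. A history is *in round $t$* if the next decision belongs to that round. A *round profile* from $s\in S_t$ prescribes a decision after every sequence of decisions within the round.

Fix any real numbers $b_t$ such that

$$b_t\ \ge\sum_{j=(t-1)L+1}^{tL}\|c_j\|,\qquad \forall t=1,2,\ldots,$$

and define

$$B(t,T)=b_t+\sum_{r=t}^{T}(b_{r+1}-b_r)^+,\qquad t\le T.$$

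Then $b_r\le B(t,T)$ for $t\le r\le T+1$, and $B(t,T)$ is non-increasing in $t$. It equals $b_t$ if the sequence $(b_r)$ is non-increasing, and $b_{T+1}$ if that sequence is non-decreasing.

## 3 Equilibrium Replacement Strategies and Reachability Conditions

Let $C^i_N(\sigma|h)$ be the cost to firm $i$ over periods $1,\ldots,N$ when play begins with history $h$ and continues according to profile $\sigma$. For another strategy $\tau$ of firm $i$, define the *gain* and the *regret* by

$$G^i_N(\sigma,\tau|h)=C^i_N(\sigma|h)-C^i_N(\tau,\sigma^{-i}|h),\qquad G^i_N(\sigma|h)=\sup_\tau G^i_N(\sigma,\tau|h).$$

When there is randomness, costs are expected costs. The criteria of [11] take the following forms. Each is required for all $i$, $\tau$ and $h$, so each includes subgame perfection.

- The profile $\sigma$ is an **average equilibrium** if $\limsup_N G^i_N(\sigma,\tau|h)/N\le0$.
- It is an **overtaking $\epsilon$-equilibrium** if $\limsup_N G^i_N(\sigma,\tau|h)\le\epsilon$.
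- It is a **weakly overtaking equilibrium** if $\liminf_N G^i_N(\sigma,\tau|h)\le0$.

Every overtaking $\epsilon$-equilibrium is an average equilibrium, and every overtaking $0$-equilibrium is weakly overtaking. Randomized deviations are mixtures of pure ones, so only pure deviations matter when we bound the regret.

We use two reachability conditions. The game has **Joint Reachability (JR)** if, for every $s\in S_t$ and $s'\in S_{t+1}$, some round profile leads from $s$ to $s'$.

For the second condition, fix a firm $i$ and a function $f:S_{t+1}\to\mathbb R$. Consider the zero-sum game, played in round $t$ from $s$, in which firm $i$ minimizes $f$ at the final state and its rivals jointly maximize it. By backward induction, this game has a value and pure optimal strategies. The replacement game has **Competitive Reachability (CR)** if, for all $i,t,f$, this value does not depend on $s$. We then denote it by $\mathrm{val}^i_t(f)$. It lies between $\min f$ and $\max f$ and is continuous in $f$.

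**Lemma 1** *The replacement game has properties (JR) and (CR).*

**Proof** Consider feasible decisions of one firm during round $t$, which we call the model. The firm can *imitate* the model from any other starting machine. It buys type 1 in every period before the model's first purchase, and copies the model from that purchase on. This is feasible and uses no future decision of the model. Since the model contains a purchase, both end the round with the same machine.

Every $s'\in S_{t+1}$ is reached by some play from some state of $S_t$. Letting all firms imitate that play proves (JR).

For (CR), let $s,s^\circ\in S_t$. Starting from $s$, the rivals keep a fictitious play from $s^\circ$, in which they use their optimal strategies. The fictitious decisions of firm $i$ imitate its real ones. The real decisions of the rivals imitate their fictitious ones. This can be done move by move, and both plays end in the same state. Hence the value from $s$ is at least the value from $s^\circ$. Symmetry gives equality. QED

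Section 4 uses nothing about machines beyond (JR) and (CR). It therefore applies to every dynamic game of perfect information with finite state and decision sets that has these properties.

## 4 Reachability Properties and Equilibrium

Our main result is the following inequality.

**Theorem 1** *For the model of section 2, there is a pure profile $\sigma$ such that*

$$G^i_N(\sigma|h)\le 320\,n\,B(t,T)$$

*for every firm $i$, every history $h$ in a round $t$, and every period $N$ in a round $T\ge t$.*

The construction begins by assigning bounded relative values to the states.

**Lemma 2** *There exist functions $W^i_t:S_t\to[-5b_t,b_t]$ and $e^i_t:S_t\to[0,\infty)$, and pure round profiles $\nu_t(s)$, with the following properties. Put $\mu^i_t=\mathrm{val}^i_t(W^i_{t+1})$. For a play of round $t$ from $s$ to $s'$ in which firm $i$ pays $g^i$, define its adjusted cost by*

$$\Delta^i_t=g^i+W^i_{t+1}(s')-W^i_t(s)-\mu^i_t .$$

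*(i) If the rivals of firm $i$ follow $\nu_t(s)$, then $\Delta^i_t\ge-e^i_t(s)$. Equality holds if firm $i$ follows it too.*

*(ii) If $e^i_t(s)>0$, then $W^i_t(s)=-5b_t$.*

**Proof** Fix $H$, set $W^i_{H+1}=0$, and proceed backward for $t=H,\ldots,1$. Let $\nu_t(s)$ be a pure Nash equilibrium of round $t$ from $s$, with costs $g^i+W^i_{t+1}(s')$. One exists by backward induction. Let $V^i_t(s)$ be the equilibrium cost of firm $i$, minus $\mu^i_t$. The firm can ensure $W^i_{t+1}(s')\le\mu^i_t$, and always $g^i\le b_t$. Hence $V^i_t(s)\le b_t$. Set

$$W^i_t=\max\{V^i_t,-5b_t\},\qquad e^i_t=W^i_t-V^i_t.$$

Then (i) and (ii) hold for $t\le H$.

Now let $H\to\infty$. For each $t$, the functions range over a bounded set and there are finitely many round profiles. Along a diagonal subsequence, the functions converge and the profiles are eventually constant. Property (i) passes to the limit because $\mathrm{val}^i_t$ is continuous. So does (ii), which says that $e^i_t\,(W^i_t+5b_t)=0$. QED

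We call $\nu_t(s)$ the *normal* profile. A *normal path* is a sequence of states, one for each round from some round on, generated by normal profiles. A state $s\in S_t$ is *favorable* to firm $i$ if $e^i_t(s)>0$.

For each $i,t,s$ we also fix a *penalty* profile. In it, the rivals ensure $W^i_{t+1}(s')\ge\mu^i_t$ whatever firm $i$ does, and firm $i$ is given any fixed strategy.

Since $|W^i_{t+1}(s')-\mu^i_t|\le6b_{t+1}$, we have

$$-2b_t-6b_{t+1}\le\Delta^i_t\le6b_t+6b_{t+1}\qquad\text{in every play,}\tag{1}$$

$$\Delta^i_t\ge4b_t-6b_{t+1}\qquad\text{in every play from a favorable state,}\tag{2}$$

$$\Delta^i_t\ge4b_t\qquad\text{if the rivals follow the penalty profile from a favorable state.}\tag{3}$$

Against normal play, a firm can thus accumulate a gain only by visiting favorable states, and those are the states in which it can be penalized. Penalties are costly to the rivals, so we must limit their number.

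**Epochs.** Fix a firm $i$. We divide the rounds into consecutive intervals, called the *epochs* of firm $i$. The first begins with round 1. Suppose an epoch begins with round $p$. For $s\in S_p$, let $\theta(s)\in\{p,p+1,\ldots,\infty\}$ be the first round in which the normal path from $s$ is in a state favorable to $i$. The epoch ends with round $\max_s\theta(s)$. If this maximum is infinite, the epoch is the last one and has no final round.

Choose a normal path attaining the maximum and call it the *shelter* of the epoch. The shelter has no favorable state before the final round of the epoch. On the other hand, every normal path that runs through the whole of a finite epoch has a favorable state in it.

**Probations.** Let $d_i(t)$ be the first round of the fifth epoch after the one containing round $t$, or $\infty$ if there is no such epoch. Observe that $d_i(t)$ is non-decreasing in $t$.

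The *probation* of firm $i$ that starts at $s\in S_t$ has *deadline* $d=d_i(t)$. It consists of states $z_r$, beginning with $z_t=s$, and of round profiles leading from $z_r$ to $z_{r+1}$, for $t\le r<d$. These are chosen as follows.

- If $z_r$ is not favorable to $i$, the round is *normal* and uses $\nu_r(z_r)$.
- If $z_r$ is the second favorable state of this probation in the current epoch, and $r$ is not the final round of that epoch, the round is a *transfer*. It uses (JR) to reach the state of the shelter in round $r+1$.
- At every other favorable state, the round is a *penalty* and uses the penalty profile.

**Lemma 3** *Within one epoch, a probation has at most three rounds that are not normal. The first of these is a penalty, and at most one is a transfer. A probation has at most 15 such rounds in all. If its deadline is finite, it has a penalty in each of the four epochs preceding the deadline.*

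**Proof** The first favorable state in an epoch produces a penalty. The second either occurs in the final round or produces a transfer. After a transfer the probation follows the shelter, so a third can occur only in the final round. The rounds $t\le r<d$ meet at most five epochs, which gives the bound 15.

If $d$ is finite, the probation covers all of the four epochs preceding $d$. In each, it follows a normal path from the first round until it meets a favorable state. This must happen within the epoch. QED

**The profile $\sigma$.** The firms keep an ordered list, which contains at most one probation per firm. Its last entry is always the normal path from the initial state, with normal profiles and deadline $\infty$. Initially this is the only entry.

An entry with deadline $d$ is *live* in round $r$ if $r\le d$. The first entry that is live at the start of the round *governs* the round. If its deadline exceeds $r$, the firms use its profile for round $r$. If its deadline equals $r$, the round is a *release*: the firms use a profile, fixed by (JR), that leads to the state $z_{r+1}$ of the first entry whose deadline exceeds $r$. In either case the chosen profile stays in force for the whole round.

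Suppose that, during round $r$, a firm $i$ *departs* from this profile by making a decision other than the prescribed one. Let $s'$ be the state in which the round would now end if there were no further departure. The entry of firm $i$, if any, is deleted. The probation of firm $i$ that starts at $s'\in S_{r+1}$ is placed at the front of the list. No other entry is changed.

By induction on the length of the history, the following holds at every history in round $r$.

> $(*)$ Every entry starts no later than round $r+1$. If there is no further departure, the round ends in the state $z_{r+1}$ of the first entry whose deadline exceeds $r$.

Indeed, $(*)$ holds at the start of the round by the choice of its profile, and after a departure by the choice of $s'$. It ensures that the next round begins in the state prescribed by its governing entry. Thus $\sigma$ is well defined.

A list held in round $t$ determines a state and a profile for every round $r>t$, provided the list does not change. We call this sequence its *course*. The state and profile in round $r$ depend only on the entries live in that round and on their order. By Lemma 3, each probation contributes at most 16 rounds that are not normal, counting its release.

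**Proof of Theorem 1** Fix $i,h,N$ and a pure strategy $\tau$, and omit the superscript $i$. If $\tau$ makes no departure by period $N$, it gains nothing. Otherwise we may advance $h$ to its first departure, since this preserves the gain and does not increase $B(t,T)$. Write $B=B(t,T)$. If $T\le t+1$, the gain is at most $4B$, so assume $T\ge t+2$.

For any play, the cost of the rounds $t<r<T$ equals

$$\sum_{t<r<T}(\Delta_r+\mu_r)+W_{t+1}-W_T,$$

where $W_{t+1}$ and $W_T$ are evaluated at the states beginning those rounds. The numbers $\mu_r$ do not depend on the play. Each of $W_{t+1}$ and $W_T$ ranges over an interval of length at most $6B$. Round $t$ and the relevant part of round $T$ each contribute at most $2B$ to the gain. Therefore

$$G_N(\sigma,\tau|h)\le16B+\sum_{t<r<T}\Delta^\sigma_r-\sum_{t<r<T}\Delta^\tau_r,\tag{4}$$

where the superscripts distinguish the conforming play from the deviating one.

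Let $\Lambda$ be the list at $h$. Let $d^\circ$ be the deadline of the entry of firm $i$ in $\Lambda$, or $0$ if it has none. Let $(x_r,\pi_r)_{r>t}$ be the course of the list obtained by removing that entry. Define

$$E=\sum\{\,e_r(x_r):\ \max(t,d^\circ)<r<T,\ \text{round } r\text{ of this course is normal}\,\}.$$

*The conforming play.* This play follows the course of $\Lambda$. At most $16n$ of its rounds are not normal, and by (1) each of them has $\Delta_r\le12B$. In a normal round, $\Delta_r=-e_r\le0$. For $r>d^\circ$ the course agrees with $(x_r,\pi_r)$. Hence

$$\sum_{t<r<T}\Delta^\sigma_r\le-E+192nB.\tag{5}$$

*The deviating play outside probation.* In this play the entries of the rivals never change, and the entry of firm $i$ is always first. That entry starts in round $t+1$ or later, whereas the old one started in round $t+1$ or earlier. Since $d_i$ is non-decreasing, its deadline is never less than $d^\circ$.

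Consequently, if the entry of firm $i$ is not live at the start of round $r$, then $r>d^\circ$, and the state and profile are $(x_r,\pi_r)$. If this round is normal, Lemma 2 gives $\Delta_r\ge-e_r(x_r)$. At most $16(n-1)$ of these rounds are not normal, and each has $\Delta_r\ge-8B$. These rounds together contribute at least

$$-E-128(n-1)B.\tag{6}$$

*The deviating play during probation.* The remaining rounds between $t$ and $T$ are governed by probations of firm $i$. Call the rounds governed by one such probation a *spell*. A spell is an interval that begins with the first round of its probation. Its states and prescribed profiles are those of the probation, since any departure makes the current round the last of the spell. Let $U$ be the sum of $(b_{r+1}-b_r)^+$ over the rounds of the spell.

Leave aside the release, and consider the part of the spell within one epoch. Its normal rounds begin in states that are not favorable, so they have $\Delta_r\ge0$. By (3), its penalties have $\Delta_r\ge4b_r$. Suppose there is a penalty, and let $p$ be the first. There is at most one transfer, in a round $r>p$, and by (2) it has

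$$\Delta_r\ge-2b_r-6(b_{r+1}-b_r)\ge-2b_p-6U.$$

This part of the spell therefore contributes at least $2b_p-6U$ if it has a penalty, and at least $0$ otherwise. There are at most five such parts.

Suppose the spell includes a release, in round $r$. By Lemma 3, the four preceding epochs have first penalties $p_1,\ldots,p_4$. By (1), $\Delta_r\ge-8(b_{p_k}+U)$ for each $k$. Averaging over $k$ gives

$$\Delta_r\ge-2(b_{p_1}+\cdots+b_{p_4})-8U.$$

With or without a release, the spell thus contributes at least $-38U$. The spells are disjoint, so together they contribute at least $-38B$.

Combining this with (4), (5) and (6), we find that $E$ cancels and

$$G_N(\sigma,\tau|h)\le\big(16+192n+128(n-1)+38\big)B\le320\,nB.$$

QED

The cost conditions of [11] now yield equilibria.

**Theorem 2** *The following hold for the model of section 2.*

*(i) If $\|c_j\|\le1$ for all $j$, some pure profile has regret at most $320nL$ for every firm, history and horizon. The same profile retains this bound if each firm multiplies its costs by its own non-increasing sequence of discount weights in $[0,1]$.*

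*(ii) If $\|c_j\|/j\to0$, there is a pure average equilibrium.*

*(iii) If $\|c_j\|\to0$, then for every $\epsilon>0$ there are a pure profile $\sigma$ and an integer $N_0$ such that*

$$G^i_N(\sigma|h)\le\epsilon,\qquad\forall i,\ \forall h,\ \forall N\ge N_0.$$

*In particular, $\sigma$ is an overtaking $\epsilon$-equilibrium and an average equilibrium.*

**Proof** For (i), take $b_t=L$. By partial summation, a weighted $N$-period cost is a combination of $C^i_1,\ldots,C^i_N$ with non-negative coefficients whose sum is at most 1.

For (ii), take $b_t=L\max_{j\le tL}\|c_j\|$. Then $B(t,T)=b_{T+1}=o(N)$.

For (iii), take $b_t=L\sup_{j>(t-1)L}\|c_j\|$, so that $B(t,T)=b_t\to0$. Choose $R$ with $(320n+2)b_R\le\epsilon$, and put $N_0=RL$. In the first $R-1$ rounds, use a pure subgame perfect equilibrium of the game consisting of those rounds. At the start of round $R$, let the list contain only the normal path from the initial state, and use (JR) to join that path in round $R+1$. From then on apply the rules of the list, including to departures in round $R$.

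Property $(*)$ holds from round $R$ on. Hence the proof of Theorem 1 bounds the regret at those histories by $320nb_R$. Now consider an earlier history and $N\ge N_0$. A deviation gains nothing in the first $R-1$ rounds. From the history it reaches at the start of round $R$, it gains at most $320nb_R$ over conforming. Conforming continuations from different such histories differ only in round $R$, by at most $2b_R$. The total gain is at most $\epsilon$. QED

## 5 Randomness and the Limits of the Results

We consider two extensions of the model.

Under **random technological change**, a public signal from a finite set is drawn at the start of each period. Its law may depend on earlier signals, but not on decisions. Costs may depend on all signals so far, and $\|c_j\|$ is also maximized over these. The feasible decisions are as before.

Under **audited simultaneous decisions**, the firms also decide at the same time. At the start of each period, each firm privately receives an independent uniform random number, on which its decision may depend. All these numbers are published at the end of the period. Subgames begin at the start of a period.

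**Theorem 3** *Suppose that $|S_t|\le w$ for all $t$, where $w\ge2$. In either extension, Theorems 1 and 2 hold for expected costs, with $320n$ replaced by $320wn$.*

**Proof** Call the sequence of signals and private numbers the *realization*. It is unaffected by decisions, and it is public up to the start of the current round. We go through the steps of sections 3 and 4.

*Reachability.* Imitation uses no future decisions. So, from any state, the firms can imitate a given round profile from another state, and end where it ends for every realization. This replaces (JR).

In (CR), let $f$ depend also on the signals, and define the value by backward induction on its expectation. With simultaneous decisions, each step maximizes over independent mixed decisions of the rivals and minimizes over the reply of firm $i$. The rivals can secure this value, and firm $i$ can hold any strategies of theirs to it. They can also keep the fictitious play of Lemma 1, since its earlier decisions are determined by published information. Hence the value does not depend on the starting state.

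*Relative values.* In Lemma 2, let $W^i_t,e^i_t,\mu^i_t,\nu_t$ depend on the signals before round $t$. With simultaneous decisions, $\nu_t(s)$ is a Nash equilibrium in behavior strategies, carried out by means of the private numbers. These strategies range over a compact set, so the limit argument still applies. Lemma 2(i) and inequalities (1)–(3) then hold for the conditional expectation of $\Delta^i_t$ at the start of the round.

*Probations.* Normal paths and epochs are defined for each realization. At the start of a round it is known whether that round ends an epoch, but the shelter need not be known. We therefore change the rule as follows. Within an epoch, the favorable states of a probation produce penalties and transfers alternately, beginning with a penalty. A favorable state in the final round always produces a penalty.

A transfer imitates a normal path that began in the first round of the epoch and has had no favorable state up to and including the current round. Such a path exists before the final round. The next favorable state of the probation is the first one on this path, so no path is used twice. Each epoch thus has at most $w$ transfers and at most $w+2$ penalties. Counting its release, a probation contributes at most $10w+11\le16w$ rounds that are not normal. Each of the four epochs before a finite deadline still contains a penalty.

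*The list.* A release imitates the current round of the entry to be joined. Departures are observed by the end of their period, and simultaneous ones are entered in the order of the firms. A new probation starts at the state in which the round would end, for the actual realization, if there were no further departures. This state is known by the end of the round. Property $(*)$ holds for each realization.

*The estimate.* Run the conforming and deviating plays with the same realization, and let $t'\ge t$ be the round of the first departure. The gain is zero if there is no departure by period $N$. Otherwise (4) holds for each realization, with sums over $t'<r<T$, because the $\mu_r$ depend only on signals. The event $\{t'<r\}$ is known at the start of round $r$. In taking expectations we may therefore replace each $\Delta_r$ by its conditional expectation at that time.

For each realization, these conditional expectations satisfy (5) and (6), with $192wn$ and $128w(n-1)$ in place of $192n$ and $128(n-1)$. In a spell, pair each of the at most $5w$ transfers with the penalty preceding it. The earlier calculation shows that the spell contributes at least $-(30w+8)U$. The expected gain is at most

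$$\big(16+192wn+128w(n-1)+30w+8\big)B\le320\,wnB.$$

The proof of Theorem 2 now applies with this constant. With simultaneous decisions, its initial finite horizon equilibrium is taken in behavior strategies. QED

Our last result shows that neither the $\epsilon$ in Theorem 2(iii) nor the auditing in Theorem 3 can simply be dropped.

**Theorem 4** *The following hold even when behavior strategies are allowed.*

*(i) Let $a_j>0$ and $\sum_ja_j=\infty$. There is a game as in section 2, with $n=2$, $L=1$ and $\|c_j\|\le a_j$, that has no weakly overtaking equilibrium.*

*(ii) Suppose the firms decide simultaneously and observe only past decisions. There are a game with $n=3$, $L=1$, at most three types per firm and $\|c_j\|\le1$, and a constant $\kappa>0$, such that every profile $\sigma$ satisfies*

$$\max_{i,\ h,\ N'\le N}G^i_{N'}(\sigma|h)\ \ge\ \kappa\,\frac{\log N}{\log\log N}\qquad\text{for all large }N.$$

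**Proof** (i) Divide the periods into consecutive finite intervals $I_1,I_2,\ldots$ such that $A_q=\sum_{j\in I_q}a_j\ge q$. Firm 1 has the types *pass* and *claim*. Firm 2 has the types *waiting*, *paying* and *closed*, and is initially waiting.

The *correct* choice of firm 2 is to buy its previous type again, with two exceptions in the first period of an interval. There, paying must be followed by closed, and waiting must be followed by paying if firm 1 has just claimed. Firm 2 pays $a_j$ for an incorrect choice in period $j$. Firm 1 receives $qa_j/A_q$ in each period $j\in I_q$ in which firm 2 is paying. There are no other costs.

From any history, firm 2 can avoid all further cost. In a weakly overtaking equilibrium it must therefore choose correctly after every history. Firm 1 then receives $q$ in total if the first interval at whose start it claims is $I_q$, and nothing if there is no such interval. If it almost surely never makes such a claim, it gains 1 by claiming at once. Otherwise some $q$ has positive probability. Moving that probability to $q+1$ produces a fixed positive gain at all large horizons. Both cases contradict equilibrium.

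(ii) For each integer $\rho\ge1$ we construct a segment of periods in which every profile has regret greater than $\rho$. Put

$$K=100(\rho+1),\qquad M=20000(K+1),\qquad R=4\rho,\qquad u_r=M^{r-R-1}\quad(0\le r\le R+1).$$

The segment consists of $2\rho/u_0+1$ *episodes*. Each episode consists of $R$ *blocks*, and each block of $2K+1$ periods.

In the first period of block $r$ of an episode, each firm $i$ chooses a type $x^i\in\{+,-\}$. Firm 2 pays firm 1 the amount

$$u_r\big(\mathbf 1\{x^1=x^3\}-\mathbf 1\{x^2=x^3\}\big),$$

and firm 3 receives 1 if $x^2\ne x^3$.

In the other $2K$ periods, only firm 2 has a choice, among the types $+$, $-$ and $\circ$. In the first of these periods, its correct choice is $x^3$ if $x^2\ne x^3$, and $\circ$ otherwise. Afterward its correct choice is its previous type. It pays $u_{r+1}$ to firm 1 for each error. Firm 3 receives 1 in each of the first $K$ of these periods in which firm 2 holds $+$, and in each of the last $K$ in which firm 2 holds $-$.

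Suppose that $\sigma$ has regret at most $\rho$ for all histories and horizons in the segment.

*Step 1.* By choosing a most likely value of $x^3$ and making no errors, firm 2 keeps its expected payment non-positive in every period. Thus, from the start of the segment, firm 1 receives at most $\rho$ in expectation under $\sigma$, and at most $2\rho$ under any deviation. It follows that there is a history $h$ at the start of some episode from which no strategy of firm 1 earns more than $u_0$ in that episode. Otherwise, joining such strategies would earn it more than $2\rho$. Let $\mathbb E$ denote expectation under $\sigma$ from $h$.

Given a history at the start of a block, define

$$p_x=\Pr(x^3=x),\qquad q_x=\Pr(x^2\ne x),\qquad p=\min(p_+,p_-),\qquad \lambda=\Pr(x^2\ne x^3)-p.$$

Then $q_++q_-=1$ and $\lambda\ge0$. Let $\delta$ be the probability that firm 2 errs in the block.

Firm 1 keeps its expected receipts non-negative in every period by choosing a most likely value of $x^3$. It may follow $\sigma$ and then switch to this rule either just before or just after block $r$. By the choice of $h$, these two strategies give

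$$u_r\,\mathbb E\lambda\le u_0+\cdots+u_{r-1},\qquad u_{r+1}\,\mathbb E\delta\le u_0+\cdots+u_r.$$

Hence $\mathbb E(\lambda+\delta)\le4/M$ in every block of the episode.

*Step 2.* We claim that $p\le1000(\lambda+\delta)$ at every history that starts a block. Suppose not. Then $\lambda+2\delta<0.001$, and the probability of an error given $x^3=x$ is at most $\delta/p<0.001$.

Under $\sigma$, firm 3 expects at most $1+K(p+\lambda+2\delta)$ in the block, and at most $1+K(p_+q_++\delta)$ in its first $K+1$ periods. By choosing $x$ with certainty it expects at least $K(q_x-0.001)$ in the block. For $x=+$, it receives that much within the first $K+1$ periods. Since $(\rho+1)/K=0.01$, the regret bound gives

$$q_+\le p+0.012,\qquad q_-\le p+0.012,\qquad p_-q_+\le0.012.$$

As $q_++q_-=1$ and $p\le1/2$, the first two inequalities imply $p\ge0.488$ and $q_+\ge0.488$. This contradicts the third.

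*Step 3.* By Steps 1 and 2, the expected receipts of firm 3 in each block of the episode are at most

$$\mathbb E\big[(K+1)(p+\lambda)+2K\delta\big]\le1002(K+1)\cdot\frac4M<\frac14.$$

It therefore expects less than $\rho$ in the episode. By tossing a fair coin in every block, it expects at least $R/2=2\rho$. Its regret at $h$ exceeds $\rho$, a contradiction.

Finally, place the segments for $\rho=1,2,\ldots$ one after another. The first $\rho$ of them occupy $\exp(O(\rho\log(\rho+1)))$ periods, which gives the stated bound. QED

For firms that decide in turn, competition thus requires no strengthening of the cost conditions of [11]. Sublinear growth gives an average equilibrium, and vanishing costs give an overtaking equilibrium up to any positive tolerance. Two questions remain open here. Our strategies remember past deviations, and we do not know whether Markov strategies can achieve the bound of Theorem 1. We also do not know whether vanishing costs guarantee overtaking $\epsilon$-equilibria for unaudited simultaneous decisions. Theorem 4(ii) does not decide this, because the overtaking criterion disregards gains that are only temporary.
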